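\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{\gamma_{str}}

\begin{document}
\title{\bf Sparse Matrix Models and Real Critical Exponents\\ at the Spectrum Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets of powers $\ka_j$ allow a Hermitian one-matrix model with
potential $\sum_j h_j|\la|^{\ka_j}$ to have a critical exponent outside
Kazakov's series at the edge of the spectrum. We work in the planar limit. The
couplings may have any signs, and the series has to converge only between the
critical edges. A pure power law with $-1<\gs<0$ and $\gs\neq-1/m$, reached from
the one-cut phase, requires $\sum_j\min(\ka_j/x,x/\ka_j)\to\infty$ as
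$x\to\infty$. If the spacings of the powers are bounded below, this condition is
also sufficient, for every such exponent. We give the corresponding criteria for
two weaker notions of an exponent and for the vanishing of the spectral density.
With $\nu$ powers per unit of $\ln\ka$, the relative deviation from the power
law cannot stay below $e^{-\pi^2\nu}$, up to a power of $\nu$. Relative
corrections of order $s^\omega$, at distance $s$ from the critical edge, require
$(\omega/2\pi^2-o(1))\ln^2x$ powers below $x$ for arbitrarily large $x$.
Explicit potentials show that the constants $\pi^2$ and $\omega/2\pi^2$ are
sharp.
\end{abstract}

\section{Introduction}\label{intro}

Random matrix models owe much of their use in field theory to their critical
points. In two-dimensional Quantum Gravity the continuum limit is reached by
tuning the potential until the spectral density acquires extra zeros at the edge
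of its support (see \cite{DGZ} for a review). The planar free energy then has a
singular part proportional to $(t_c-t)^{2-\gs}$. For polynomial potentials the
exponent belongs to Kazakov's series $\gs=-1/m$, $m=2,3,\ldots$ \cite{Kaz}. That
nonpolynomial potentials might give other values was suggested early on
\cite{GM}.

Akemann and Vernizzi \cite{AV}, and independently Janik \cite{Janik}, considered
finite sums of real powers $|\la|^{\ka_j}$. One such term, together with a tuned
polynomial, makes the density vanish with a real exponent at the {\it origin}.
In \cite{AV} the same idea was tried at the {\it edge}, and there it failed: a
Gaussian plus one real power gives $\gs=-1/2$ again. The authors expected that
further terms would only reproduce Kazakov's series, and concluded that real
exponents need more complicated potentials.

Such potentials have since been found. Planar maps with heavy-tailed face
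degrees give $-1<\gs<-1/2$ \cite{LGM,BBG}. There the weights are nonnegative,
and the relevant condition is regular variation of their tail \cite{CR}.
Ambj{\o}rn, Budd and Makeenko \cite{ABM} obtained all remaining exponents in
$-1<\gs<0$ from hypergeometric potentials, which contain every even power. So
finitely many powers are too few and all even powers are enough. Our aim is to
locate the boundary between these two cases, and thereby to find how far the
negative result of \cite{AV} extends. For even integer powers this is the
question of which vertex degrees must be admitted in the Feynman diagrams.

The answer is governed by a single function of the powers,
\begin{equation}
D(x)=\sum_j\min\Big(\frac{\ka_j}{x},\frac{x}{\ka_j}\Big) .
\label{D}
\end{equation}
Suppose the spacings $\ka_{j+1}-\ka_j$ are bounded below and the critical point
is approached from the one-cut phase. Then a pure power law with a non-Kazakov
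exponent in $(-1,0)$ can be realized if and only if $D(x)\to\infty$. A power law
up to bounded factors can be realized if and only if $D$ stays away from zero.
An exponent in the sense of a log-log plot can be realized if and only if
$D(x)\geq x^{-o(1)}$. None of these conditions depends on the exponent, so a set
of powers gives either all the new exponents or none. We also find, with sharp
constants, how many powers a given accuracy of the scaling law costs.

Most of the work comes from allowing couplings of both signs. For couplings of
one sign, Karamata's Tauberian theorem shows that a pure power law needs
$\ka_{j+1}/\ka_j\to1$. With both signs this is false, because cancellations
between distant powers can bridge arbitrarily long gaps.

Our tools come from approximation theory. The condition $D\equiv\infty$ is
M\"untz's condition $\sum1/\ka_j=\infty$, and the use of a Blaschke product to
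annihilate or approximate exponentials is classical in that subject \cite{BE}.
The oscillations of lacunary series go back to Hardy \cite{Hardy}, and their
rigidity to the high-indices theorem \cite{HL}. Rates involving $\pi^2$ are
familiar from the approximation of $1/x$ by finite exponential sums \cite{BH}.
Our extremal examples use the trapezoidal rule with exponentially clustered
nodes, an idea we take from the rational approximation of $|x|$ and $x^a$
\cite{Newman,TNW}. In those problems the nodes are chosen afresh for each
accuracy. Here one infinite set has to serve at all scales, and the new results
are the criteria and lower bounds for such a set.

In Section \ref{model} we define the model and reduce its planar solution to a
Dirichlet series. Section \ref{class} begins with two examples and then states
the results. The lower bounds are proved in Section \ref{lower}. In Section
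\ref{new} we construct critical potentials from any admissible set of powers,
and in Section \ref{sparse} we give the sparsest ones. We conclude in Section
\ref{con}. Three estimates used throughout are derived in Appendix \ref{App}.

\section{The model and its planar solution}\label{model}

Let $\La=\{\ka_1<\ka_2<\ldots\}$ be a set of real numbers larger than $1$,
either finite or with $\ka_j\to\infty$. Integer values are allowed, so a
polynomial part is included. A {\it $\La$-potential} is an even continuous real
function with $V(\la)/\ln|\la|\to\infty$ at infinity, such that
\begin{equation}
V(\la)=\sum_jh_j|\la|^{\ka_j}\quad\text{for } |\la|<1 ,
\label{V}
\end{equation}
with absolute convergence. We choose the scale so that the critical edge is at
$\la=1$. Nothing is required of the series for $|\la|\geq1$. The partition
function is
\begin{equation}
{\cal Z}=\int_{\mathbb R^N}\prod_{i=1}^Nd\la_i\,e^{-\frac NtV(\la_i)}
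\prod_{i<k}(\la_i-\la_k)^2 ,
\end{equation}
and ${\cal F}=-\lim N^{-2}\ln{\cal Z}$ is the planar free energy.

We recall some standard facts \cite{ST,BR}. The quantity $t^2{\cal F}$ is the
minimum of $\int Vd\mu-\iint\ln|\la-\la'|\,d\mu\,d\mu$ over positive measures of
mass $t$. The minimizer $\mu_t$ is unique and even. We write
$d\mu_t=t\rho(\la)d\la$ where it has a density. It is characterized by
\begin{equation}
V_{\rm eff}(\la)\equiv V(\la)-2\int\ln|\la-\la'|\,d\mu_t(\la')-\ell\ \geq\ 0 ,
\label{SP}
\end{equation}
with equality on the support, and the constant is
$\ell=\partial_t(t^2{\cal F})$.

Let $\langle F\rangle_c=\frac1\pi\int_{-c}^cF(\la)(c^2-\la^2)^{-1/2}d\la$. Put
$G(y)={\rm arccosh}\,|y|$ for $|y|\geq1$ and $G(y)=0$ otherwise, so that
\begin{equation}
\langle\,\ln|\la-\cdot\,|\,\rangle_c=\ln\frac c2+G(\la/c) .
\label{arc}
\end{equation}
Averaging eq.\ (\ref{SP}) gives
\begin{equation}
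\langle V\rangle_c-2t\ln\frac c2
=\ell+2\int G(\la/c)\,d\mu_t(\la)+\langle V_{\rm eff}\rangle_c .
\label{av}
\end{equation}
For $c<1$ we define
\begin{equation}
W(c)\equiv\frac c2\,\partial_c\langle V\rangle_c=\sum_jh_jH(\ka_j)\,c^{\ka_j} ,
\qquad H(\ka)=\frac{\Gamma(\frac{\ka+1}2)}{\sqrt\pi\,\Gamma(\frac\ka2)} .
\end{equation}
Suppose the support is an interval $[-c(t),c(t)]$ with $c(t)<1$. The last two
terms of eq.\ (\ref{av}) are nonnegative and vanish at $c=c(t)$. The left-hand
side therefore has its minimum $\ell$ there, and
\begin{equation}
t=W(c(t)) .
\label{string}
\end{equation}
This is the normalization condition of \cite{AV}.

We speak of a {\it one-cut transition} at $t_c<\infty$ if the support is such an
interval for all $t$ slightly below $t_c$, with $c(t)$ continuous and tending to
$1$. Differentiating the minimum $\ell$ with respect to $t$ gives the string
susceptibility $\chi\equiv\partial_t^2(t^2{\cal F})=-2\ln(c/2)$. In the variable
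$s=-\ln c$ we obtain
\begin{equation}
\chi-\chi_c=2s ,\qquad t_c-t=f(s) ,\qquad
f(s)\equiv t_c-\sum_jh_jH(\ka_j)\,e^{-\ka_js} .
\label{f}
\end{equation}
A behavior $f\propto s^\theta$ at $s\to0$ thus means $\gs=-1/\theta$. One may
also vary a single coupling at fixed $t=t_c$, as is done in \cite{AV}. Eq.\
(\ref{string}) then becomes $f(s)=H(\ka_j)e^{-\ka_js}\,\delta h_j$, with the
same leading exponent.

The same function controls the density at the edge, for any number of cuts.
Suppose that at some $t=t_c$ the support ends at $\pm1$, and that $\rho$ is
positive and bounded on an interval $(c_0,1)$. For $c_0<c<1$ the term
$\langle V_{\rm eff}\rangle_c$ is an integral over $|\la|\leq c_0$, so it
continues analytically through $c=1$. Differentiating eq.\ (\ref{av}) we find
\begin{equation}
f(-\ln c)=2t_c\int_c^1\frac{\la\,\rho(\la)\,d\la}{\sqrt{\la^2-c^2}}
+\text{a function analytic at }c=1 .
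\label{abel}
\end{equation}

We also need to go back from a Dirichlet series to a matrix model. For
$0<y_0<\ldots<y_m$ let $T(s;y_0,\ldots,y_m)$ be the convolution on $[0,\infty)$
of the functions $e^{-y_is}$. It is a linear combination of them, and it is an
integral over a simplex of volume $s^m/m!$. Hence
\begin{equation}
\frac{s^m}{m!}\,e^{-y_ms}\ \leq\ T(s;y_0,\ldots,y_m)\ \leq\
\frac{s^m}{m!}\,e^{-y_0s} .
\label{T}
\end{equation}

\begin{lemma}\label{real}
Let $\La$ be infinite. Let $g(s)=\sum_ja_je^{-\ka_js}$ converge absolutely for
$s>0$, and be positive and bounded for small $s$. For every $m$ there is a
$\La$-potential with one cut for all $0<t\leq t_c$ and a one-cut transition at
$t_c$, such that $f'-g$ is entire and $O(s^m)$. At $t_c$ its density is
\begin{equation}
\rho(\la)=\frac1{\pi t_c}\int_0^{-\ln|\la|}
\frac{f'(s)\,ds}{\sqrt{e^{-2s}-\la^2}} .
\label{rho}
\end{equation}
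\end{lemma}

\noindent{\it Proof.} Let $g>0$ on $(0,s_0]$ and put
$T(s)=T(s;\ka_1,\ldots,\ka_{m+1})$. For $s\geq s_0$ the function $e^{\ka_1s}g$
is bounded, while $e^{\ka_1s}T$ is positive and nondecreasing. So $g+CT>0$
everywhere if $C$ is large. Define $W(e^{-s})=\int_s^\infty(g+CT)$ and
$t_c=W(1)$. Then $W$ increases strictly from $0$ to $t_c$. Following \cite{BR}
we superpose arcsine laws and set
\begin{equation}
V(\la)=2\int_0^1G(\la/c)\,dW(c)+\max(|\la|-1,0)^2 .
\end{equation}
For $|\la|\leq1$ an integration by parts gives
$2\int_0^1G(\la/c)\,d(c^\ka)=|\la|^\ka/H(\ka)$. So $V$ is a $\La$-potential, and
$W$ is its associated function. For $t\leq t_c$ define $c(t)$ by eq.\
(\ref{string}), and define $\mu_t$ by
$\int Fd\mu_t=\int_0^{c(t)}\langle F\rangle_c\,dW(c)$. By eq.\ (\ref{arc}), with
a suitable $\ell$,
\[
V_{\rm eff}(\la)=2\int_{c(t)}^1G(\la/c)\,dW(c)+\max(|\la|-1,0)^2 .
\]
This vanishes on $[-c(t),c(t)]$ and is positive outside. Hence $\mu_t$ is the
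minimizer, and eq.\ (\ref{rho}) is its density at $t_c$.\hfill$\Box$

\section{Which powers give which exponents}\label{class}

We begin with two examples. If $\La$ is finite, or if the series (\ref{V})
converges beyond the edge, then $f$ is analytic at $s=0$ and $\theta$ is an
integer. This is what was expected in \cite{AV}. It also explains why we ask for
convergence only on $|\la|<1$.

As a second example take the geometric sequence $\ka_j=e^{j/\nu}$ and a
noninteger $\theta$. A Mellin transform gives the classical formula
\begin{equation}
\frac1\nu\sum_{j\geq1}\ka_j^{-\theta}e^{-\ka_js}
=s^\theta\sum_{k\in\mathbb Z}\Gamma(-\theta+2\pi ik\nu)\,s^{-2\pi ik\nu}
+\text{an entire function} .
\end{equation}
A real exponent appears, but it is multiplied by a periodic function of $\ln s$.
By Stirling's formula the amplitude of this modulation is $e^{-\pi^2\nu}$, up to
a power of $\nu$. We will see that no choice of couplings can remove it.

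The second example shows that we have to say what is meant by an exponent. Let
$u(s)>0$ for small $s>0$. We distinguish three senses in which $u$ may have
exponent $a$ as $s\to0$. To each we attach a condition on the function
(\ref{D}) as $x\to\infty$, where the value $D=\infty$ is allowed:
\begin{center}
\begin{tabular}{c|l|l}
type & behavior of $u$ & condition on $\La$\\ \hline
I & $u/s^a$ has a finite positive limit & $D(x)\to\infty$\\
II & $u/s^a$ stays between two positive constants & $\liminf D(x)>0$\\
III & $\ln u/\ln s\to a$ & $\liminf\,\ln D(x)/\ln x\geq0$
\end{tabular}
\end{center}
Each type is preserved when a relation is inverted, with $a\to1/a$. It is also
preserved by integration, with $a\to a+1$, and by the integrals in eqs.\
(\ref{abel}) and (\ref{rho}), with $a\to a+\frac12$. The reason is that these
integrals have positive kernels and map powers to powers at leading order.

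\begin{theorem}\label{T1}
Fix a noninteger $\theta>1$ and one of the three types, and consider the
following statements.
\begin{itemize}
\item[(a)] $\La$ satisfies the condition of this type.
\item[(b)] Some $\La$-potential has a one-cut transition with $\gs=-1/\theta$.
That is, $\chi-\chi_c$ has exponent $1/\theta$ of this type as a function of
$t_c-t$.
\item[(c)] For some $\La$-potential and some $t$ the support ends at $\pm1$, and
near $\la=1$ there is a density with exponent $\theta-\frac12$ of this type as a
function of $1-\la$. The number of cuts is arbitrary.
\end{itemize}
Each of (b) and (c) implies (a). Conversely, if (a) holds and
$\inf_j(\ka_{j+1}-\ka_j)>0$, then a single $\La$-potential satisfies both (b)
and (c) and has one cut for all $0<t\leq t_c$. For type I it can be chosen so
that the relation $f\sim As^\theta$ may be differentiated any number of times.
\end{theorem}

For instance, the powers $\ka_j=2^{2^j}$ give no noninteger $\theta>1$ of any
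type. The powers $2^{j^2}$ give all of them with type III, but none with type
II. The powers $2^j$ give type II but not type I. Type I is reached whenever
$\ka_{j+1}/\ka_j\to1$ with spacings bounded below, and also by the sets with
arbitrarily long gaps described in Section \ref{new}.

The second result is quantitative. Let $n(x)$ be the number of powers
$\ka_j\leq x$.

\begin{theorem}\label{T2}
Let $\theta>1$ be a noninteger, and consider $\La$-potentials with a one-cut
transition.
\begin{itemize}
\item[(a)] If $n(x)\leq(\nu+o(1))\ln x$, then for every $A>0$
\begin{equation}
\limsup_{s\to0}\Big|\frac{f(s)}{As^\theta}-1\Big|\ \geq\
\frac{e^{-\pi^2\nu}}{C_\theta\,(1+\nu)^{\lceil\theta\rceil+1}} ,
\label{amp}
\end{equation}
where $C_\theta$ depends only on $\theta$. For large $\nu$ and
$\ka_j=e^{j/\nu}$ the left-hand side can be made smaller than
$C_\theta\,e^{-\pi^2\nu}$.
\item[(b)] If $f(s)=As^\theta(1+O(s^\omega))$ with $A,\omega>0$, then
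\begin{equation}
\limsup_{x\to\infty}\frac{n(x)}{\ln^2x}\ \geq\ \frac{\omega}{2\pi^2} .
\label{count}
\end{equation}
This behavior of $f$ occurs for $\ka_j=\exp(\pi\sqrt{2j/\omega})$, for which
eq.\ (\ref{count}) is an equality. If $\omega\leq1$, equality is also attained
with even integer powers.
\end{itemize}
\end{theorem}

\section{Lower bounds on the set of powers}\label{lower}

In this section we prove all the necessary conditions. Assume (b) or (c) of
Theorem \ref{T1}. By eqs.\ (\ref{f}) and (\ref{abel}), $f$ is bounded on
$(0,\infty)$ and
\begin{equation}
f=\Pi+u ,
\end{equation}
where $\Pi$ is a polynomial of degree less than $\theta$ and $u$ has exponent
$\theta$ of the given type. In Theorem \ref{T2} the function $f$ is again
bounded, and we take $u=f$.

If $\sum1/\ka_j=\infty$, then $D\equiv\infty$ and $n(x)/\ln^2x$ is unbounded, so
there is nothing to prove. Otherwise we form the Blaschke product
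\begin{equation}
B(p)=\prod_j\frac{\ka_j-p}{\ka_j+p} .
\end{equation}
We use it to build test functions that are orthogonal to every term of $f$, and
that are concentrated at $s\approx1/x$ when $D(x)$ is not large.

Fix an integer $M>\theta+1$ and put $Q=2M$. Let $\psi$ be a rational function
with poles in ${\rm Re}\,p<0$, which is $O(p^Q)$ at zero and $O(p^{-3})$ at
infinity. Let $\phi$ be the inverse Laplace transform of $B(xp)\psi(p)$ or of
$B(xp)^2\psi(p)$. Eqs.\ (\ref{A1}) and (\ref{A2}) and the Leibniz rule give
\begin{equation}
|\phi(s)|\leq C_\psi\,(1+D(x))^M(1+s)^{-M} .
\label{phi}
\end{equation}
Here the zero of $\psi$ absorbs the negative powers of $v$ in eq.\ (\ref{A2}).
The Laplace transform of $\phi$ vanishes at every $\ka_j/x$, and to order $Q$ at
zero. So $\phi$ is orthogonal to $e^{-\ka_js/x}$ and to all polynomials of
degree less than $\theta$. For $s_1>0$ we may integrate the series for
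$f(s/x+s_1)$ against $\phi$ term by term, with result zero. Letting $s_1\to0$ by
dominated convergence, we arrive at
\begin{equation}
\int_0^\infty u(s/x)\,\phi(s)\,ds=0 .
\label{orth}
\end{equation}

\paragraph{Pure power laws.}
Suppose that $u(s)=As^\theta(1+\eps(s))$ with $\eps$ bounded near zero. Then
$\eps$ is bounded on $(0,\infty)$. We choose the transform $B(xp)^2\psi(p)$ with
$\psi(p)=p^Q(1+p)^{-2Q}$, which is nonnegative for $p>0$. For noninteger
$\theta$,
\[
\Gamma(-\theta)\,s^\theta=\int_0^\infty
\Big(e^{-sp}-\sum_{0\leq k<\theta}\frac{(-sp)^k}{k!}\Big)\frac{dp}{p^{\theta+1}} ,
\]
and so by Fubini's theorem
\begin{equation}
\int_0^\infty s^\theta\phi(s)\,ds=\frac1{\Gamma(-\theta)}
\int_0^\infty B(xp)^2\,\psi(p)\,\frac{dp}{p^{\theta+1}} .
\label{mom}
\end{equation}
This is where Kazakov's exponents are singled out: for them $1/\Gamma(-\theta)$
vanishes, and no obstruction arises.

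By Jensen's inequality on $1\leq p\leq e$, the last integral is at least
$C^{-1}e^{-2J(x)}$, where
\begin{equation}
J(x)=\sum_j\int_1^e\ln\Big|\frac{\ka_j+xp}{\ka_j-xp}\Big|\,\frac{dp}p .
\end{equation}
Each term is a positive continuous function of $k=\ka_j/x$. It is asymptotic to
a multiple of $k$ at zero and to a multiple of $1/k$ at infinity. Hence $J/D$
lies between two absolute positive constants. Combining eqs.\ (\ref{phi}),
(\ref{orth}) and (\ref{mom}) we obtain our basic inequality,
\begin{equation}
\frac{e^{-2J(x)}}{(1+J(x))^M}\ \leq\
C\int_0^\infty|\eps(s/x)|\,\frac{s^\theta\,ds}{(1+s)^M} ,
\label{basic}
\end{equation}
with $C$ depending only on $\theta$ and $M$. For type I the right-hand side
tends to zero as $x\to\infty$. So $J$ and $D$ tend to infinity, as claimed in
Theorem \ref{T1}.

To pass from $J$ to the counting function we sum over $x=e^k$. Substituting
$v=xp/\ka_j$ in each term gives
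\[
\sum_{k=0}^{K-1}J(e^k)\leq
\int_0^\infty n(e^K/v)\,\ln\Big|\frac{1+v}{1-v}\Big|\,\frac{dv}v ,
\qquad\text{where}\quad
\int_0^\infty\ln\Big|\frac{1+v}{1-v}\Big|\,\frac{dv}v=\frac{\pi^2}2 .
\]
If $n(x)\leq(\nu+o(1))\ln^rx$ with $r=1$ or $2$, dominated convergence yields
\begin{equation}
\sum_{k=0}^{K-1}J(e^k)\leq\Big(\frac{\pi^2\nu}2+o(1)\Big)K^r .
\label{sumJ}
\end{equation}

For $r=1$ it follows that $\liminf J\leq\pi^2\nu/2$. We may assume that the
left-hand side of eq.\ (\ref{amp}) is finite, so that $\eps$ is bounded. Eq.\
(\ref{basic}) with $M=\lceil\theta\rceil+1$ then gives eq.\ (\ref{amp}).

In Theorem \ref{T2}(b) we have $|\eps(s)|\leq Cs^\omega$ for all $s$, and we
take $M>\theta+\omega+1$. The right-hand side of eq.\ (\ref{basic}) is
$O(x^{-\omega})$, so $J(e^k)\geq(\omega/2-o(1))k$. The sum in eq.\ (\ref{sumJ})
is therefore at least $(\omega/4-o(1))K^2$. Taking $r=2$ we find
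$\nu\geq\omega/2\pi^2$, which is eq.\ (\ref{count}).

\paragraph{The weaker notions of an exponent.}
Let $\delta$ be the distance from $\theta$ to the integers. For types II and III
we have
\begin{equation}
|u(s)|\leq Cs^{\theta-\epsilon}\ \text{ for all } s>0 ,\qquad
u(s)\geq C^{-1}s^{\theta+\epsilon}\ \text{ for small } s .
\label{ub}
\end{equation}
For type II this holds with $\epsilon=0$. For type III it holds with every
$0<\epsilon<\delta$, and the constants $C$ may depend on $\epsilon$. The average
$I(y)=\frac12\int_0^\infty u(ys)\,s^2e^{-s}ds$ obeys the same two bounds.

For $q\geq2$ we now choose
\begin{equation}
\psi(p)=\sum_{i=0}^Q\frac{\eta_i}{(1+q^ip)^3} ,\qquad\text{where}\quad
\sum_{i=0}^Q\eta_iz^i=\prod_{k=0}^{Q-1}(z-q^k) .
\end{equation}
The Taylor coefficients of $\psi$ of order less than $Q$ vanish, and
$|\partial_v^r\psi(iv)|\leq Cq^{2Q^2}\min(|v|^{Q-r},|v|^{-3})$ for $r\leq Q$.
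Pairing $u(s/x)$ with the inverse transform of $\psi$ gives
$\sum_i\eta_iI(q^i/x)$.

Consider an $x$ with $D(x)\leq1$, and let $\sigma$ be the sign in eq.\
(\ref{A3}). By eqs.\ (\ref{A1})--(\ref{A3}), the inverse transform of
$(\sigma B(xp)-1)\psi(p)$ is bounded by $Cq^{2Q^2}D(x)(1+s)^{-M}$. So eq.\
(\ref{orth}), for the transform $B(xp)\psi(p)$, implies
\begin{equation}
\Big|\sum_{i=0}^Q\eta_i\,I(q^i/x)\Big|
\leq Cq^{2Q^2}D(x)\,x^{-\theta+\epsilon} .
\label{diff}
\end{equation}

One term dominates this sum. Indeed $|\eta_i|q^{i\theta}$ lies between
$q^{e_i}$ and $2^Qq^{e_i}$, where $e_i=i\theta+\sum_{k=i}^{Q-1}k$. Since
$e_{i+1}-e_i=\theta-i$, the largest $e_i$ is at $i=m\equiv\lceil\theta\rceil$,
and it exceeds all others by at least $\delta$. We use the lower bound on $I$
for $i=m$ and the upper bound for the other terms, and divide by
$q^{e_m}x^{-\theta}$. As long as $q^m/x$ is small, eq.\ (\ref{diff}) gives
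\begin{equation}
x^{-2\epsilon}\leq C\big(q^{-\delta}+q^{2Q^2}D(x)\big) .
\end{equation}
For type II we take for $q$ a large constant and find $\liminf D>0$. For type
III we take $q=x^{3\epsilon/\delta}$ with $\epsilon$ small, and find
$\liminf\ln D/\ln x\geq-(2+6Q^2/\delta)\,\epsilon$. Letting $\epsilon\to0$
completes the proof of the lower bounds.

\section{New multicritical potentials}\label{new}

We turn to the converse part of Theorem \ref{T1}. Each of the three conditions
forces $\La$ to be infinite. By Lemma \ref{real} with $m>\theta$, it is enough
to find a convergent Dirichlet series $g$ with exponent $\theta-1$ of the
required type. A finite real linear combination of the $e^{-\ka_js}$ will be
called a {\it $\La$-sum}.

We use the theorem of Clarkson, Erd\H{o}s and Schwartz (\cite{CE}; see
\cite[Section 4.2]{BE}). It states that if $\sum1/\ka_j<\infty$ and
$\inf(\ka_{j+1}-\ka_j)>0$, then every uniform limit of $\La$-sums on
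$[0,\infty)$ is a series $\sum a_je^{-\ka_js}$ that converges absolutely for
$s>0$. This is the only place where the spacing of the powers enters.

If $\sum1/\ka_j=\infty$ we first pass to a subset. Put $X_0=1$ and $X_1=2$. For
$k\geq1$ choose a finite set $F_k\subset\La\cap(X_k,\infty)$ with
\begin{equation}
\frac k{X_{k-1}}\leq\sum_{\ka\in F_k}\frac1\ka\leq\frac{k+1}{X_{k-1}} ,
\label{thin}
\end{equation}
and then choose any $X_{k+1}\geq2\max F_k$. The union of the $F_k$ has a
convergent sum of reciprocals. It also has $D(x)\geq k$ on $[X_{k-1},X_k]$, so
it satisfies all three conditions. We may thus assume $\sum1/\ka_j<\infty$, and
we only have to obtain $g$ as a uniform limit of $\La$-sums.

The main step is to imitate a missing power $y$ wherever $D(y)$ is large. The
error has to be confined to $s\approx1/y$, so that different scales do not
disturb each other. We abbreviate $[y]=\min(y,1/y)$.

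\begin{lemma}\label{approx}
For every integer $M\geq1$ there is an $L_0(M)$ with the following property. If
$D(y)\geq L\geq L_0(M)$, there is a $\La$-sum $S_y$ such that
\begin{equation}
\big|s^l\partial_s^l\big(e^{-ys}-S_y(s)\big)\big|\leq e^{-L}\,[ys]^M
\qquad\text{for } s>0,\ \ 0\leq l\leq M .
\label{err}
\end{equation}
\end{lemma}

\noindent{\it Proof.} We may assume $y\notin\La$. Rescale $s$ so that $y=1$, and
call the rescaled powers $k_j$. Put $Q=4M$ and $d=L/(2Q)-2$, and take $L_0$ so
large that $d\geq1$. Every term of $D$ is at most $1$, and $D>2Q(d+1)$. So we
can select $2Q$ disjoint finite sets of powers, on each of which
$d\leq\sum[k_j]\leq d+1$. Their Blaschke products $B_i$ satisfy
$0<|B_i(1)|\leq e^{-2d}$ and $B_i(-1)=1/B_i(1)$. Define
\begin{equation}
R(p)=p^Q\prod_{i=1}^{2Q}\frac{B_i(p)-B_i(1)}{p-1} ,\qquad
\Phi(p)=\frac{R(p)}{R(-1)\,(p+1)} .
\end{equation}
We have $|R(-1)|\geq(e^{2d}/4)^{2Q}\geq C^{-1}e^{2L}$, with $C$ depending only
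on $M$.

The rational function $\Phi$ vanishes at infinity and is regular at $p=1$. It
has a simple pole of residue $1$ at $p=-1$. Its other poles are simple and lie
among the $-k_j$. Its inverse Laplace transform is therefore
$E(s)=e^{-s}-S(s)$, where $S$ is a rescaled $\La$-sum. By eq.\ (\ref{A2}),
\[
|\partial_v^r\Phi(iv)|\leq CL^re^{-2L}\min\big(|v|^{Q-2r},|v|^{-Q-1}\big) ,
\qquad 0\leq r\leq2M .
\]
Eq.\ (\ref{A1}) now gives $|s^rE^{(l)}(s)|\leq CL^{2M}e^{-2L}$ for $r\leq2M$ and
$l\leq Q-1$. For $s\geq1$ we take $r=l+M$. For $s\leq1$ we note that $E$,
continued by zero to $s<0$, has $Q-1$ continuous derivatives. Taylor's formula
then gives $|s^lE^{(l)}(s)|\leq CL^{2M}e^{-2L}s^{Q-1}$. In both ranges eq.\
(\ref{err}) follows once $L_0$ is large.\hfill$\Box$

\medskip
For the rest of this section we fix an integer $M>\theta$ and put
\begin{equation}
\beta(s)=e^{-s}(1-e^{-s})^M=M!\;T(s;1,2,\ldots,M+1) .
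\end{equation}
Suppose $D\geq L\geq L_0(M)$ at the points $y,2y,\ldots,(M+1)y$. Applying Lemma
\ref{approx} to each exponential in $\beta(ys)$ gives a $\La$-sum $b_y$ with
\begin{equation}
\big|s^l\partial_s^l\big(\beta(ys)-b_y(s)\big)\big|\leq Ce^{-L}\,[ys]^M
\label{bump}
\end{equation}
for $l\leq M$. If also $L\geq L_0(M')$ for some $M'>M$, we may use the lemma with
$M'$. The same bound then holds for all $l\leq M'$.

\paragraph{Type I.}
Since $D\to\infty$, we can choose $b_k$ for all integers $k\geq k_0$ so that
eq.\ (\ref{bump}) holds with $L=L_k\to\infty$, for $l\leq M_k\to\infty$. Define
\begin{equation}
g(s)=\sum_{k\geq k_0}k^{-\theta}\,b_k(s) .
\end{equation}
The series converges uniformly because $\theta>1$. With $\beta(ks)$ in place of
$b_k(s)$ we have a Riemann sum: as $s\to0$,
\[
s^{1-\theta}\,s^l\partial_s^l\sum_{k\geq k_0}k^{-\theta}\beta(ks)\ \to\
\int_0^\infty y^{l-\theta}\beta^{(l)}(y)\,dy
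=(\theta-1)\cdots(\theta-l)\int_0^\infty y^{-\theta}\beta(y)\,dy .
\]
The replacement changes $s^lg^{(l)}$ only by $o(s^{\theta-1})$. Indeed, each
single term of the difference is $O(s^M)$. The terms with $k\geq K$ contribute
at most $C\sup_{k\geq K}e^{-L_k}\,s^{\theta-1}$ for large $K$, because
$\sum_kk^{-\theta}[ks]^M\leq Cs^{\theta-1}$. So $g$ is asymptotic to a positive
multiple of $s^{\theta-1}$, together with all its derivatives.

\paragraph{Types II and III.}
Now $D$ need not be large anywhere, and we use one term for each scale
$x_k=2^k$. Let $D_k\leq1$ be a positive lower bound for $D$ on $[x_k,x_k^2]$.
For type II we take $D_k$ constant and $L_k=L$, a large constant. For type III
we take $D_k=2^{-o(k)}$ and $L_k=k^2$. Put
\[
K_k=2(M+1)L_k/D_k ,\qquad R_k=(M+1)K_k^{2M+2} .
\]
In both cases $R_k\leq x_k$ and $L_k\geq L_0(M)$ for $k\geq k_0$. Divide
$[x_k,\,x_kK_k^{2M+2}]$ into $M+1$ intervals whose endpoints have ratio $K_k^2$.
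There are two possibilities.

If every interval has a power in its interior, we choose one from each and call
them $y_0,\ldots,y_M$.

Otherwise some interval $(z/K_k,zK_k)$ contains no power. On its closure
$D(y)=a/y+a'y$ with $a,a'\geq0$. At one of its endpoints $y$ we therefore have
$D(y)\geq K_kD(z)/2\geq(M+1)L_k$. We put $y_i=(i+1)y$ for $0\leq i\leq M$, and
note that $D(y_i)\geq D(y)/(i+1)\geq L_k$.

In either case all $y_i$ lie in $[x_k,R_kx_k]$. Let
$T_k(s)=x_k^M\,T(s;y_0,\ldots,y_M)$. In the first case $T_k$ is a $\La$-sum. In
the second it equals $(x_k/y)^M\beta(ys)/M!$, and eq.\ (\ref{bump}) applies.
Since $(x_k/y)[ys]\leq[x_ks]$, there is always a $\La$-sum $\tilde T_k$ with
\begin{equation}
|T_k(s)-\tilde T_k(s)|\leq Ce^{-L_k}[x_ks]^M .
\label{Tk}
\end{equation}
We define $g=\sum_{k\geq k_0}x_k^{1-\theta}\tilde T_k$, which converges
uniformly.

For small $s$ let $k(s)$ be the largest $k$ with $R_kx_ks\leq1$, so that
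$x_{k(s)}s>1/(2R_{k(s)+1})$. We apply eq.\ (\ref{T}), keeping only the term
$k=k(s)$ for the lower bound. This gives
\begin{equation}
C^{-1}R_{k(s)+1}^{-M}\,s^{\theta-1}\ \leq\
\sum_{k\geq k_0}x_k^{1-\theta}\,T_k(s)\ \leq\ Cs^{\theta-1} ,
\label{two}
\end{equation}
with $C$ depending only on $\theta$ and $M$. For type II, eq.\ (\ref{Tk}) shows
that $g$ differs from this sum by at most $Ce^{-L}s^{\theta-1}$. Since $R_k$ is
polynomial in $L$, this is less than half the lower bound when $L$ is large. For
type III the difference is $O(s^M)$, while the lower bound in eq.\ (\ref{two})
is $s^{\theta-1+o(1)}$. In both cases $g$ has exponent $\theta-1$ of the
required type. This completes the proof of Theorem \ref{T1}.

\medskip
Let us comment on the signs of the couplings. In eq.\ (\ref{thin}) we may start
from the even integers and take $X_{k+1}$ as large as we like. This gives type I
critical points whose powers have gaps of any prescribed length.

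Such gaps are impossible if all but finitely many $h_j$ have the same sign. To
see this let $f\sim As^\theta$ and take an integer $m>\theta$. The functions
$x^{\theta-m}f^{(m)}(s/x)$ converge to $A\,\partial_s^ms^\theta$ as
distributions on $(0,\infty)$. Up to terms tending to zero they are monotone, so
they converge pointwise. Karamata's theorem \cite[Theorem 1.7.1]{BGT} then gives
$\sum_{\ka_j\leq x}|h_j|H(\ka_j)\ka_j^m\sim Cx^{m-\theta}$ with $C>0$, which
forces $\ka_{j+1}/\ka_j\to1$.

\section{The sparsest critical potentials}\label{sparse}

It remains to construct the examples of Theorem \ref{T2}. We treat both at once
by setting
\begin{equation}
z(y)=\nu\ln y\quad\text{in case (a)} ,\qquad
z(y)=\frac\omega{2\pi^2}\ln^2y\quad\text{in case (b)} .
\end{equation}
The powers are given by $z(\ka_j)=j$ for $j\geq1$, and we define $y_0>1$ by
$z(y_0)=\frac12$. Consider
\begin{equation}
g_0(s)=\sum_{j\geq1}\frac{\ka_j^{-\theta}}{z'(\ka_j)}\,e^{-\ka_js} .
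\label{g0}
\end{equation}

We integrate $\frac1{2i}\cot(\pi z(y))\,y^{-\theta}e^{-sy}$ around the region
$|y|\geq y_0$, ${\rm Re}\,y\geq0$. There $z(y)$ is real only for real $y$, so
the only poles are the $\ka_j$. We close the contour along the half circles on
which $z(|y|)$ is a half-integer. On these, either ${\rm Re}\,z$ is within
$\frac14$ of that half-integer or $|{\rm Im}\,z|\geq2^{-1/2}$. So the cotangent
is uniformly bounded, and the large half circles drop out because $\theta>1$.
Using $\frac1{2i}\cot\pi z=\mp\frac12\mp(e^{\mp2\pi iz}-1)^{-1}$ in the upper
and lower half-plane respectively, we obtain
\begin{equation}
g_0(s)=\int_{y_0}^\infty y^{-\theta}e^{-sy}dy
+2\,{\rm Re}\int_{\cal C}\frac{y^{-\theta}e^{-sy}\,dy}{e^{-2\pi iz(y)}-1} .
\label{plana}
\end{equation}
The path $\cal C$ follows the quarter circle from $y_0$ to $iy_0$ and then the
imaginary axis.

The first integral is $\Gamma(1-\theta)s^{\theta-1}$ plus an entire function.
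The quarter circle also contributes an entire function. What is left has the
form $2\,{\rm Re}\int_{y_0}^\infty w(v)e^{-isv}dv$, with
\begin{align}
|w(v)|&\leq\frac{v^{-1-\tau}}{e^{\pi^2\nu}-1} ,
&\tau&=\theta-1 ,&&\text{in case (a)} ,\\
w(v)&={\rm const}\cdot v^{-1-\tau}\,e^{i\frac\omega\pi\ln^2v}
\big(1+O(v^{-\omega})\big) ,
&\tau&=\theta-1+\omega ,&&\text{in case (b)} .
\end{align}
We subtract from $e^{-isv}$ its Taylor terms of degree less than $\tau$, and
split the integral at $v=1/s$. For noninteger $\tau$ this shows that the
integral is a polynomial plus $O(s^\tau)$. In case (a) the remainder is at most
$C_\theta e^{-\pi^2\nu}s^\tau$ for $\nu\geq1$. In case (b) $\tau$ may be an
integer. There is then one more term, proportional to
$s^\tau\int_{y_0}^{1/s}v^\tau w(v)\,dv$. Up to an absolutely convergent part
this is a Fresnel integral in $\ln v$, so the term is again $O(s^\tau)$.

Take an integer $m>\tau$. By the nonvanishing of the Vandermonde determinant,
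the first $m$ exponentials can match any entire function up to $O(s^m)$. We
subtract the combination that matches the entire and polynomial parts of $g_0$,
and divide by $\Gamma(1-\theta)$. The result is a convergent Dirichlet series
$g$ with
\[
\limsup_{s\to0}|s^{1-\theta}g(s)-1|\leq C_\theta e^{-\pi^2\nu}
\ \ \text{in case (a)} ,\qquad
g(s)=s^{\theta-1}\big(1+O(s^\omega)\big)\ \ \text{in case (b)} .
\]
It is positive for small $s$, in case (a) provided $\nu$ is large. Lemma
\ref{real} turns it into a potential, and integrating $f'$ gives the statements
of Theorem \ref{T2} with $A=1/\theta$.

Finally let $\omega\leq1$. In the exponentials of eq.\ (\ref{g0}) replace each
$\ka_j$ by the even integer $\ka_j'\in[\ka_j,\ka_j+2)$. We have
$e^{-\ka_js}-e^{-\ka_j's}=s\int_{\ka_j}^{\ka_j'}e^{-ys}dy$. So $g_0$ changes by
$s$ times the Laplace transform of a measure whose mass beyond $y$ is
$O(y^{1-\theta})$. By the same Taylor subtraction this change is a polynomial
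plus $O(s^\theta)$, which is a relative correction of order $s$. The previous
paragraph therefore applies unchanged, and the asymptotics of $n(x)$ is not
affected. This completes the proof of Theorem \ref{T2}.

\section{Conclusions}\label{con}

At the origin of the spectrum one real power is enough to produce a real
critical exponent \cite{AV,Janik}. At the edge the cost is measured by the
function $D(x)$. For powers with spacings bounded below, we have determined
exactly when a noninteger $\theta>1$ can occur, both in the planar free energy
on the one-cut side and in the density. The negative finding of Akemann and
Vernizzi extends to infinite sets of powers. For pure power laws it holds
precisely as long as $D(x)$ does not tend to infinity.

The known potentials with real exponents can thus be thinned a great deal. The
model of \cite{ABM} has about $x/2$ powers below $x$. A set of even powers with
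$n(x)\sim\ln^2x/2\pi^2$ already gives the same exponents with relative
corrections of order $s$, and this constant cannot be lowered.

All our statements concern the planar limit. We have not studied the microscopic
correlations at these edges, and we make no claim about a conformal field theory
behind them. The case $\gs=0$, and the free energy along an approach through
phases with several cuts, are also left open.

\appendix
\section{Laplace transforms and Blaschke products}\label{App}

Let $\Phi$ be analytic on the closed right half-plane and $O(|p|^{-2})$ there.
Its inverse Laplace transform is
$\phi(s)=\frac1{2\pi}\int_{\mathbb R}\Phi(iv)e^{isv}dv$. By Cauchy's theorem
$\phi$ vanishes for $s\leq0$, and $\int_0^\infty\phi(s)e^{-ps}ds=\Phi(p)$ for
${\rm Re}\,p>0$. If the derivatives of $v^l\Phi(iv)$ up to order $r$ are
integrable, then $\phi$ has $l$ continuous derivatives on $\mathbb R$.
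Integration by parts gives
\begin{equation}
|s^r\phi^{(l)}(s)|\leq\frac1{2\pi}\int_{\mathbb R}
\big|\partial_v^r\big(v^l\Phi(iv)\big)\big|\,dv .
\label{A1}
\end{equation}

Next let $k_j>0$ be a finite sequence, or one tending to infinity, with
$D=\sum_j\min(k_j,1/k_j)<\infty$. In the main text $k_j=\ka_j/x$. The product
${\cal B}(p)=\prod_j(k_j-p)/(k_j+p)$ is analytic and bounded by $1$ on the
closed right half-plane. On the imaginary axis
${\cal B}(iv)=\exp(-2i\sum_j\arctan(v/k_j))$. For $r\geq1$ we apply the Leibniz
rule to $\partial_v\arctan(v/k)=k/((k+iv)(k-iv))$ and find
\[
|\partial_v^r\arctan(v/k)|\leq\frac{r!\,k}{(k^2+v^2)^{(r+1)/2}}
\leq r!\,\min(k,1/k)\,\max(1,|v|^{-2r}) .
\]
Summing over $j$ and using the chain rule, we obtain
\begin{equation}
|\partial_v^r{\cal B}(iv)|\leq C_r\,D\,(1+D)^{r-1}\max(1,|v|^{-2r}) ,
\qquad r\geq1 .
\label{A2}
\end{equation}

Finally, every factor of ${\cal B}(iv)$ has modulus one. It differs from $-1$ by
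at most $2k_j/|v|$, and from $+1$ by at most $2|v|/k_j$. We use the first bound
for $k_j\leq1$ and the second for $k_j>1$. With
$\sigma=(-1)^{\#\{j:\,k_j\leq1\}}$ this gives
\begin{equation}
|\sigma{\cal B}(iv)-1|\leq2D\max(|v|,|v|^{-1}) .
\label{A3}
\end{equation}

\end{document}
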